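# Sharp Mass Tolerances for the Robust Safe Set Algorithm on Uniform Planar Arms

Claude

*Autonomous unpublished manuscript*

**Abstract:** A safety filter that uses an inexact inertia matrix can push a robot toward the obstacle. This paper asks how accurately the link masses must be known to rule this out. We answer up to absolute constants, in the worst case over states, for a planar arm of $n$ nominally identical uniform links. The relative mass tolerance is $\rho\le1/2$, torques are unbounded, and effort is Euclidean. A filter that combines the directions of models listed in advance tolerates $\rho$ of order $n^{-2}$, whether the list holds one model or $e^{cn}$ for a small constant $c$. A single model selected at the current state tolerates order $n^{-1}$ and no more. For $\rho\le1/(2n+2)$, such a model is found and certified in polynomial time. The exact robust controller needs up to $\Theta(1+\rho^2n^2)$ times the torque of the hardest arm with known masses.

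## 1. INTRODUCTION

An adaptive robot must stay safe before its parameter estimates converge. Energy function based methods, such as the safe set algorithm of Liu and Tomizuka (2014), apply the smallest correction that makes a safety index decrease. For a manipulator, the direction of this correction contains the inverse inertia matrix. An error in the masses therefore rotates the correction, and a larger gain cannot repair a correction that points the wrong way.

The Robust Safe Set Algorithm (RSSA) of Noren et al. (2021) selects one model from the uncertainty set by a minimax problem and pushes in that model's direction. Its guarantee assumes that the directions of any two models form an acute angle. The authors verify this for two links with sufficiently small mass intervals, and solve the minimax by discretization. This raises three questions. How small must the intervals be for $n$ links? How much is gained by selecting the model? Does discretization keep that gain?

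Later work takes a tractable description of the uncertainty as its starting point. Buch et al. (2021) assume a sector bound, and Grover et al. (2022) treat control coefficients that are affine in the parameters. Wei et al. (2022) describe the RSSA minimax as generally intractable and solve the robust problem exactly over a polytope or an ellipsoid. In their manipulator experiment, that set is built from sampled masses. Lu et al. (2026) prove gain margins for manipulators with a known inertia matrix and an unknown scalar input gain. To our knowledge, the dependence of the admissible mass error on the number of links has not been determined.

This paper determines it for uniform planar arms with unbounded torques, Euclidean effort and tolerance $\rho\le1/2$. The acute angle assumption holds at all states only up to order $n^{-2}$. Combining as many as $e^{cn}$ models, listed or sampled independently of the state, does not improve this order. One well chosen model, however, is safe up to order $n^{-1}$, and it can be found without solving the minimax. Beyond that order there are states at which every model fails. We also determine, up to constants, the extra torque that unknown masses force on any robust controller.

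Several ingredients are classical. Designing for a least favorable model is standard for convex uncertainty sets (Verdú and Poor, 1984), although the set of directions here need not be convex. Strang (1962) related positivity of matrix products to condition numbers. Featherstone (2004) observed that the condition number of an arm's inertia matrix can grow like $n^4$. Our algorithm is the Frank–Wolfe method, analyzed in the manner of Lacoste-Julien (2016). The contributions are the second order certificate in Lemma 2 and the sharp thresholds in Theorem 2.

## 2. PROBLEM DESCRIPTION

Consider a fully actuated system $M(q)\ddot q+\tau_c(q,\dot q)=u$, with $u\in\mathbb R^n$ unbounded. As in Noren et al. (2021), the safety index is
$$\phi=d_{\min}^2-d^2-k_1\dot d,$$
where $d$ is the distance to the obstacle and $k_1>0$. A *state* includes the position of the obstacle. We only consider states at which $a=k_1\nabla_qd$ exists and is nonzero. Then
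$$\dot\phi=L_f\phi-u\cdot v(M),\qquad v(M):=M^{-1}a=-(L_g\phi)^T .$$

**Definition 1 (Tolerance).** At the given state, the inertia matrix lies in a known compact convex set $\mathcal M$ of symmetric positive definite matrices. This set has tolerance $\rho\in[0,1)$ if, for some $M_0$,
$$(1-\rho)M_0\preceq M\preceq(1+\rho)M_0\quad\text{for all }M\in\mathcal M .$$
The number $\kappa$ denotes an upper bound on the condition numbers of the matrices in $\mathcal M$.

When $\phi\ge0$, the filter must enforce $\dot\phi\le-\eta$ for a given $\eta>0$. Bounding the drift separately, as RSSA does, gives $u\cdot v(M)\ge b$ with $b=\eta+\max L_f\phi$. Only $b>0$ requires a torque, and by scaling we take $b=1$. We call $u$ *robustly safe* if
$$u\cdot v(M)\ge1\quad\text{for all }M\in\mathcal M. \tag{1}$$
We say that $u$ *pushes the wrong way* if $u\cdot v(M)<0$ for some $M\in\mathcal M$. An arm with that inertia, at rest and without gravity, then accelerates toward a static obstacle. Throughout, $|\cdot|$ is the Euclidean norm.

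## 3. REVIEW OF ROBUST SAFE CONTROL

Constraint (1) is always feasible. It is met by the Jacobian transpose torque $(1+\rho)a/(a^TM_0^{-1}a)$, whose direction is that of Khatib (1986). This torque can be wasteful. Even at $\rho=0$ it exceeds the minimum by the factor $|a||v|/(a\cdot v)$, which for the worst $a$ is at least half the square root of the condition number.

Let $V=\{v(M):M\in\mathcal M\}$. We compare three efforts:
$$\begin{aligned}
E_{\rm known}&=\max_{v\in V}1/|v|,\\
E_{\rm rob}&=\min\{|u|:u\text{ satisfies (1)}\}=1/\operatorname{dist}(0,\operatorname{conv}V),\\
E_{\rm one}&=\inf\{|u|:u\text{ satisfies (1)},\ u=\lambda v,\ \lambda>0,\ v\in V\}.
\end{aligned}$$
The first is what the hardest model needs when its parameters are known. The second is the effort of the exact robust controller. The third is the effort of RSSA with its minimax solved exactly, and is infinite if no single model works. Clearly $E_{\rm known}\le E_{\rm rob}\le E_{\rm one}$. Lemma 3 of Noren et al. (2021) identifies the last two, but its proof only compares torques of the form $\lambda v$, so we keep them apart.

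At a fixed state, the acute angle assumption of RSSA is equivalent, by compactness, to
$$v\cdot v'>0\quad\text{for all }v,v'\in V. \tag{2}$$

**Definition 2 (List Filter).** A list filter has a finite list of admissible parameter vectors, chosen independently of the state. It returns a nonzero nonnegative combination of their directions $v$. The coefficients may depend on the state arbitrarily.

The minimum norm filter for a nominal model is a list filter. So is the RSSA minimax on a fixed grid, whenever its value is positive. By the Karush–Kuhn–Tucker conditions, so is the controller that minimizes $|u|$ subject to safety on the convex hull of sampled directions.

## 4. SAFE CONTROL FROM A LEAST FAVORABLE MODEL

### 4.1 Safety Certificate

The sufficient condition for (2) is of first order in the tolerance.

**Lemma 1 (Acute Angles).** If $\rho(1+\sqrt\kappa)<1$, then (2) holds.

RSSA needs less than (2), since only one direction has to be acute to all the others. For $M\in\mathcal M$ and $v=v(M)$, define
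$$\Gamma(M)=\max_{N\in\mathcal M}\frac{v^TM^{-1}(N-M)v}{|v|^2}\ \ge0. \tag{3}$$
The numerator is the rate at which $|v|^2/2$ decreases as $M$ moves toward $N$. Hence $\Gamma=0$ at every local minimizer of $|v(M)|$.

**Lemma 2 (One Model Certificate).** If $\rho^2\sqrt\kappa\le1$, then for all $M,N\in\mathcal M$,
$$v(M)\cdot v(N)\ \ge\ \big(1-\rho^2\sqrt\kappa-\Gamma(M)\big)\,|v(M)|^2 .$$

Appendix A proves both lemmas. Selecting a locally least responsive model thus raises the guaranteed tolerance from about $\kappa^{-1/2}$ to $\kappa^{-1/4}$.

### 4.2 Model Selection Algorithm

**Algorithm 1** (Least Favorable Model). Input: $a,\mathcal M,\rho,\kappa,\varepsilon$.

1. Pick any $M\in\mathcal M$.
2. Compute $\Gamma(M)$ and a maximizer $N$ in (3).
3. If $\Gamma(M)>\varepsilon$, set $M\leftarrow M+\frac{\varepsilon}{48\sqrt\kappa}(N-M)$ and return to step 2.
4. Output $u=v(M)\big/\big((1-\rho^2\sqrt\kappa-\varepsilon)|v(M)|^2\big)$.

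**Theorem 1 (Safety and Effort).** Let $\mathcal M$ be as in Definition 1.

1. For every $\rho<1$, $E_{\rm rob}\le(1+\frac12\rho^2\sqrt\kappa)E_{\rm known}$.
2. If $\rho^2\sqrt\kappa<1$, then $E_{\rm one}\le E_{\rm known}/(1-\rho^2\sqrt\kappa)$.
3. If $\rho\le1/2$ and $0<\varepsilon<1-\rho^2\sqrt\kappa$, Algorithm 1 makes at most $96\sqrt\kappa\,\varepsilon^{-2}\ln(3\sqrt\kappa)$ updates. Its output is robustly safe and satisfies $|u|\le E_{\rm known}/(1-\rho^2\sqrt\kappa-\varepsilon)$.

Appendix B contains the proof.

## 5. MASS TOLERANCES FOR ROBOTIC ARM

Consider a planar arm without gravity, with a fixed base, $n$ revolute joints, and $n$ uniform rods of unit length. The coordinates $q$ are the relative joint angles. The mass vector $m$ lies in the box $[1-\rho,1+\rho]^n$. The inertia matrix $M(m)$ is linear and monotone in $m$, so Definition 1 holds with $M_0=M(\mathbf 1)$. Write $v(m)=M(m)^{-1}a$.

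### 5.1 Sharp Thresholds

**Lemma 3 (Conditioning).** In every pose one can take $\sqrt\kappa=2n(n+1)\sqrt{(1+\rho)/(1-\rho)}$.

This is proved in Appendix C. Our main result shows that the resulting guarantees all have the right order.

**Theorem 2 (Sharp Mass Tolerances).** There are absolute constants $c,C>0$ such that the following hold for this arm, for all $n$ and all $0<\rho\le1/2$.

1. *Listed models.* If $\rho\le(2n+2)^{-2}$, then (2) holds at every state, so no list filter pushes the wrong way. If $\rho\ge Cn^{-2}$, every list filter with at most $e^{cn}$ models pushes the wrong way at some state. In the latter case, if such a list is drawn at random independently of the state, there is a state at which it fails with probability at least $1-e^{-cn}$.

2. *One selected model.* If $\rho\le(2n+2)^{-1}$, then $E_{\rm one}\le8E_{\rm known}$ at every state, and Algorithm 1 with $\varepsilon=1/20$ finds a robustly safe torque in $O(n^3\log 2n)$ arithmetic operations. If $\rho\ge Cn^{-1}$, there is a state at which $v(m)$ pushes the wrong way for every $m$ in the box, so that $E_{\rm one}=\infty$.

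3. *Exact robust control.* At every state, $E_{\rm rob}\le(1+4\rho^2n^2)E_{\rm known}$. At some state, $E_{\rm rob}\ge c(1+\rho^2n^2)E_{\rm known}$.

The unfavorable states can be chosen with the arm at rest and nearly stretched, and with one static point obstacle beyond its tip.

The proof is given in Appendix D. It also shows that the failures do not depend on an obstacle in a nearly singular direction. They occur at the exactly stretched pose with a row of obstacles beside the arm, when $d$ is a soft minimum of distances.

### 5.2 Numerical Study

The two mass intervals in Noren et al. (2021) have a tolerance of about $3.6\%$. For seven links, Appendix E exhibits a state at which (2) already fails at $\rho=3.4\%$. Nevertheless, Theorem 1 and Lemma 3 show that one model is safe at every state of this arm up to $\rho=9\%$. At $3.6\%$ they give $\rho^2\sqrt\kappa<0.151$, so the least favorable model uses at most $18\%$ more torque than the exact robust controller.

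### 5.3 Discussion

When a long arm accelerates into a smooth shape, its joint accelerations are about $n^{-2}$ times its lateral accelerations. Irregular mass errors add a ripple of relative size $\rho$. In joint coordinates this ripple dominates once $\rho\gg n^{-2}$, and a short list cannot anticipate its pattern.

Selecting the model at the current state removes the harmful first order effect. A second order ripple remains, and it dominates once $\rho^2\gg n^{-2}$. Part 3 also measures the value of adaptation: identifying the masses can reduce the worst case effort by more than a constant factor only when $\rho n$ is large.

## 6. CONCLUSIONS AND LIMITATIONS

For uniform planar arms with Euclidean effort, the model selection in RSSA raises the admissible mass tolerance from order $n^{-2}$ to order $n^{-1}$. A fixed discretization of subexponential size loses this gain, while a local search with a certificate keeps it.

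The results concern constraint (1) at a single state. Closed loop regularity, torque limits, and correlation between drift and inertia are not treated. The lower bounds are worst case statements, and their constants are not optimized. Parts 1 and 2 of Theorem 2 do not restrict filters that change the effort metric, enlarge the sampled hull, or combine several models selected at the current state. The tolerance achievable with $k$ such models remains open.

## Appendix A. PROOF OF LEMMAS 1 AND 2

Put $s=\sqrt\kappa$ and $K=(1+\rho)/(1-\rho)$. Any $M,N\in\mathcal M$ satisfy $K^{-1}M\preceq N\preceq KM$.

Let $-M\preceq F\preceq M$. Factoring $M^{-1}F=M^{-1/2}(M^{-1/2}FM^{-1/2})M^{1/2}$ gives
$$\|M^{-1}F\|_2\le s. \tag{A.1}$$
The same factorization gives
$$|v^TM^{-1}Fv|\le\sqrt{(v^TM^{-1}v)(v^TMv)}\le\tfrac12(s+s^{-1})|v|^2,$$
where the last step is the Kantorovich inequality. If $0\preceq A\preceq\lambda M$, write $A=\frac\lambda2(M+F)$ to obtain
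$$v^TM^{-1}Av\ge-\tfrac\lambda4(s-1)|v|^2\quad\text{for all }v. \tag{A.2}$$

*Lemma 1.* Let $v=v(M)$, so that $v(N)=N^{-1}Mv$. Apply (A.2) to $N$, with $A=M-K^{-1}N$ and $\lambda=K-K^{-1}=4\rho/(1-\rho^2)$. This gives
$$v\cdot v(N)\ge\frac{1-\rho(1+s)+\rho^2}{1-\rho^2}|v|^2>0 .$$

*Lemma 2.* With $\Delta=N-M$, the resolvent identity applied twice gives
$$v\cdot v(N)=|v|^2-v^TM^{-1}\Delta v+v^TM^{-1}\Delta N^{-1}\Delta v. \tag{A.3}$$
Let $A=\Delta N^{-1}\Delta$. The eigenvalues of $M^{-1/2}AM^{-1/2}$ have the form $(\nu-1)^2/\nu$ with $\nu\in[K^{-1},K]$. Hence $0\preceq A\preceq\frac{4\rho^2}{1-\rho^2}M$.

By (A.2), the last term of (A.3) is at least $-\rho^2\frac{s-1}{1-\rho^2}|v|^2$. Since $\rho^2s\le1$, we have $\frac{s-1}{1-\rho^2}\le s$. The middle term is at least $-\Gamma(M)|v|^2$ by (3). ∎

## Appendix B. PROOF OF THEOREM 1

*Part 1.* Write the minimum norm point of $\operatorname{conv}V$ as $p=Ga$, where $G=\sum\lambda_kM_k^{-1}$ is a convex combination. Let $\bar M=\sum\lambda_kM_k\in\mathcal M$. We use the matrix Kantorovich inequality (Marshall and Olkin, 1990),
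$$\bar M^{-1}\preceq G\preceq(1-\rho^2)^{-1}\bar M^{-1}.$$
The left side is operator convexity of the inverse. For the right side, reduce to $M_0=I$ by congruence and use $(1-\rho^2)/t\le2-t\le1/t$ on $[1-\rho,1+\rho]$.

Thus $G^{-1}=(1-\frac{\rho^2}2)\bar M+\frac{\rho^2}2F$ with $-\bar M\preceq F\preceq\bar M$. By (A.1),
$$1/E_{\rm known}\le|v(\bar M)|=|\bar M^{-1}G^{-1}p|\le(1+\tfrac12\rho^2s)/E_{\rm rob}.$$

*Part 2.* Apply Lemma 2 at a minimizer of $|v(M)|$, where $\Gamma=0$.

*Part 3.* Safety follows from Lemma 2, and the effort bound from $1/|v(M)|\le E_{\rm known}$. It remains to count updates.

Let $\Delta=N-M$, $M_t=M+t\Delta$ and $v_t=v(M_t)$ for $t\in[0,1]$. Since $\rho\le1/2$, we have $-4\rho M'\preceq\Delta\preceq4\rho M'$ for every $M'\in\mathcal M$. By (A.1),
$$|v_t-v|=t|M_t^{-1}\Delta v|\le4t\rho s|v|. \tag{B.1}$$
For the maximizer $N$, (A.1) and (A.3) give $v\cdot v_t\le(1-t\Gamma+16t^2\rho^2s^2)|v|^2$. Using $\rho^2s\le1$,
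$$|v_t|^2=2v\cdot v_t-|v|^2+|v_t-v|^2\le(1-2t\Gamma+48t^2s)|v|^2 .$$
With $\Gamma>\varepsilon$ and $t=\varepsilon/(48s)$, an update multiplies $|v|^2$ by at most $1-\varepsilon^2/(48s)$. By (B.1) with $t=1$, any two norms in $V$ differ by a factor of at most $3s$. The count follows. ∎

## Appendix C. PROOF OF LEMMA 3

The $j$th diagonal entry of $M_0$ is the moment of inertia of the last $k=n-j+1$ links about joint $j$. It is at most $k^3/3$, so $\lambda_{\max}(M_0)\le\operatorname{tr}M_0\le n^2(n+1)^2/12$.

Let $\omega_i$ be the angular velocity of link $i$, with $\omega_0=0$. Since $\dot q_i=\omega_i-\omega_{i-1}$,
$$\dot q^TM_0\dot q\ge\tfrac1{12}|\omega|^2\ge\tfrac1{48}|\dot q|^2 .$$
Thus $M_0$ has condition number at most $4n^2(n+1)^2$. Passing to $M(m)$ costs a factor of at most $K$. ∎

## Appendix D. PROOF OF THEOREM 2

### D.1 Guarantees

For $\rho\le1/2$, Lemma 3 gives $s\le2\sqrt3\,n(n+1)$. The guarantees in parts 1 and 3 follow from Lemma 1 and Theorem 1. In part 2 we have $\rho^2s\le\sqrt3/2<7/8$, so Theorem 1 applies.

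Each update costs $O(n)$ operations. The articulated body algorithm (Featherstone, 2008) computes $v=M^{-1}a$ and $x=M^{-1}v$ in $O(n)$. One sweep along the arm gives all the numbers $x^TM(e_i)v$, and their signs select the maximizing corner in (3).

The rest of this appendix proves the lower bounds. All constants, including those in $O(\cdot)$, are absolute, and $c$ may decrease from line to line. The lower bound in part 3 is trivial when $\rho<C/n$. In the remaining cases $n$ may be assumed large, because $\rho\le1/2$ and $C$ is at our disposal.

### D.2 The stretched arm

At $q=0$, let $y_i$ be the lateral acceleration of the far end of link $i$, called node $i$. Set $y_0=y_{-1}=0$. The joint accelerations are
$$(Dy)_i=y_i-2y_{i-1}+y_{i-2}.$$
In these coordinates the inertia form is $\sum_im_i(y_{i-1}^2+y_{i-1}y_i+y_i^2)/3$. Its matrix $B(m)$ is linear in $m$:
$$(B(m)y)_i=\tfrac16\big[m_i(y_{i-1}+2y_i)+m_{i+1}(2y_i+y_{i+1})\big],\qquad m_{n+1}=0 .$$
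Put $B=B(\mathbf 1)$ and $H=D^TD$, and call $w=D^Ta$ the *load*. Then
$$v(m)=Dy(m),\qquad y(m):=B(m)^{-1}w,\qquad v(m)\cdot v(m')=y(m)^THy(m').$$
Except in its last two rows, $H$ is the fourth difference $(1,-4,6,-4,1)$. Also $\|H\|_\infty\le16$ and $\|B(\delta)\|_\infty\le\|\delta\|_\infty$.

Let $\omega_i>0$ be weights whose adjacent ratios are at most $R$, where $1\le R<2$. For $m$ in the box,
$$|(B(m)y)_i|\le\omega_i\ \ \forall i\quad\Longrightarrow\quad|y_i|\le\tfrac{12}{2-R}\,\omega_i\ \ \forall i. \tag{D.1}$$
Indeed, at an index maximizing $|y_i|/\omega_i$, we have $|(B(m)y)_i|\ge\frac16(m_i+m_{i+1})(2-R)|y_i|$. In particular, $B(m)^{-1}$ has norm at most 12 on $\ell_\infty$ and, by symmetry, on $\ell_1$.

*Realizing a load.* Let $w\ge0$ be nonzero and $a=D^{-T}w$. For small $\zeta>0$, take the nearly stretched pose whose node heights satisfy $Y_0=0$ and $Y_n-Y_{j-1}=\zeta a_j$. Place a point obstacle at distance $d_{\min}$ from the tip, straight ahead in the axial direction. The tip is the nearest point of the arm, and $\partial d/\partial q_j=Y_n-Y_{j-1}=\zeta a_j$.

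Our conclusions are unchanged by positive scaling of $a$. As $\zeta\to0$, the inverse inertia matrices converge uniformly over the box. The inequalities proved below at $q=0$ have uniform margins, and $E_{\rm rob}$ and $E_{\rm known}$ are continuous. The conclusions therefore transfer to small $\zeta$.

Alternatively, keep $q=0$ and put an obstacle at distance $d_i$ directly below each node with $w_i>0$. Let $d=-\ln\sum e^{-d_i}$, with $d_i=d_{\min}-\ln(w_i/\|w\|_1)$ at this pose. Then $\nabla_qd=a/\|w\|_1$ exactly.

*A smooth profile.* Fix a smooth function $\Psi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1/4,\infty)$. Put $\psi_i=\Psi(i/n)$. Then
$$\|D\psi\|_\infty=O(n^{-2}),\qquad\|H\psi\|_\infty=O(n^{-4}). \tag{D.2}$$
Fix an integer interval $W\subset[n/2,3n/4]$ with $\ell\ge n/5$ elements.

### D.3 Failure of listed models

Let $\sigma_j$, $j\in W$, be independent uniform signs, and let $\sigma_j=0$ elsewhere. Put
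$$p_j=\tfrac12(e_{j-1}+e_j),\qquad z=B(\sigma)\psi=\sum_{j\in W}\sigma_jp_j .$$
Take the true masses $m=\mathbf 1+\rho\sigma$ and the load $w=B(m)y\ge0$, where $y=\psi-n^{-2}z$.

Fix a listed model $m'$, and write $B'=B(m')$ and $y'=y(m')$. Then $y'-y=B'^{-1}B(m-m')y$. By (D.2), both $|Dy|^2$ and $\psi^TH(y'-y)$ are $O(n^{-3})$. Expanding the remaining term gives
$$y^THy'=O(n^{-3})-n^{-2}\Phi,\qquad\Phi=z^THB'^{-1}\big(\rho z-B(m'-\mathbf 1)\psi\big). \tag{D.3}$$

Let $r_j=p_{j-1}-2p_j+p_{j+1}$. Then $|r_j|=1$ and $Hp_j=r_{j-1}-2r_j+r_{j+1}$. Summation by parts in $j$, together with $B'\preceq\frac32I$, yields
$$\mathbb E\Phi=\rho\sum_{j\in W}(Hp_j)^TB'^{-1}p_j=\rho\sum_{j\in W}r_j^TB'^{-1}r_j+O(\rho)\ge\rho\ell/2 .$$

Flipping one sign changes $z$ by a vector of $\ell_1$ norm 2. Since $\|z\|_\infty\le1$ and $HB'^{-1}$ is bounded on $\ell_1$ and $\ell_\infty$, it changes $\Phi$ by at most $\beta=O(\rho)$. The inequality of McDiarmid (1989) states that
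$$\Pr(\Phi\le\mathbb E\Phi-t)\le\exp\big(-2t^2/(\ell\beta^2)\big).$$
Hence $\Pr(\Phi<\rho\ell/4)\le e^{-2cn}$.

By a union bound, with probability at least $1-e^{-cn}$ every model in a list of size at most $e^{cn}$ has $\Phi\ge\rho n/20$. For $\rho\ge Cn^{-2}$, (D.3) then gives
$$v(m)\cdot v(m')\le-\rho/(40n)\quad\text{for all listed }m'.$$
Every nonzero nonnegative combination of the listed directions pushes the wrong way. For a random list, Fubini's theorem supplies one $\sigma$ for which this happens with probability at least $1-e^{-cn}$. This proves part 1.

### D.4 Failure of every model

Let $\chi_i=(-1)^i$ on $W$ and $\chi_i=0$ elsewhere. Put $t=c_0\rho$, where the small absolute constant $c_0\le1$ is fixed in Step 1. Use the load
$$w=B\psi+t^2\chi\ge0 .$$
We show that mixtures of models can cancel the ripple $\chi$, while no single model can.

**Step 1: mixtures.** We claim that for every $x\in\mathbb R^n$ there is an $m$ in the box with
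$$x^TBy(m)\le x^TB\psi-2t^2\sum_{i\in W}|x_i|+O(n^{-3})\|x\|_\infty. \tag{D.4}$$

Let $J$ be the set of integers in $[n/3,5n/6]$. For $j\in J$, choose a sign $\sigma_j$ with $\sigma_jx_j=-|x_j|$. Define $\delta^j$ and $\mu^j$ on links $j-1,\dots,j+2$, and $z^j$ on nodes $j-1,j,j+1$, by the table below. All other entries are zero. The last column, on nodes $j-2,\dots,j+2$, follows from the formula for $B$.

| $\sigma_j$ | $\delta^j$ | $z^j$ | $\mu^j$ | $2B(\delta^j)z^j$ |
|---|---|---|---|---|
| $+1$ | $(1,5,5,1)$ | $(3,6,3)$ | $(1,21,21,1)$ | $(1,22,50,22,1)$ |
| $-1$ | $(1,3,-3,-1)$ | $(3,0,-3)$ | $(1,7,7,1)$ | $(1,8,6,8,1)$ |

Near $J$ we have $\psi=1$, so $(B(\delta)\psi)_i=(\delta_i+\delta_{i+1})/2$ there. Consequently
$$B(\delta^j)\psi=Bz^j,\qquad B(\delta^j)z^j-B(\mu^j)\psi=4\sigma_je_j. \tag{D.5}$$

Let $\theta_i=(4/5)^{\operatorname{dist}(i,W)}$. With independent uniform signs $\xi_j$, $j\in J$, set
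$$\delta=\sum\xi_j\theta_j\delta^j,\quad z=\sum\xi_j\theta_jz^j,\quad\mu=\sum\theta_j^2\mu^j,\quad m=\mathbf 1+t\delta+t^2\mu .$$
Then $\delta_i,z_i=O(\theta_i)$ and $\mu_i=O(\theta_i^2)$. In particular, $m$ lies in the box when $c_0$ is small.

Write $y(m)=\psi-tz+r$. The first identity in (D.5) cancels the terms of order $t$, leaving
$$B(m)r=t^2\big[\chi+B(\delta)z-B(\mu)\psi\big]+t^3B(\mu)z .$$
By (D.1) with $R=25/16$, we get $r_i=O(t^2\theta_i^2)$. Since $Br=B(m)r-B(m-\mathbf 1)r$, taking expectations and using (D.5) gives
$$\mathbb E\,By(m)=B\psi+t^2\chi+4t^2\sum_{j\in J}\sigma_j\theta_j^2e_j+\tilde r,\qquad|\tilde r_i|\le C_1t^3\theta_i^3 .$$
The constant $C_1$ does not depend on $c_0$, so we may also require $C_1c_0\le1$.

Now take the inner product with $x$. The part of $\tilde r$ on $J$ contributes at most $t^2\sum_J\theta_j^2|x_j|$. The part outside $J$ has exponentially small $\ell_1$ norm. The term $t^2\chi$ contributes at most $t^2\sum_W|x_i|$. Thus (D.4) holds in expectation, and hence for some $m$.

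**Step 2: single models.** We claim that if $\rho n\ge C$, then for every $m$ in the box,
$$S:=\sum_{i\in W}|(Hy(m))_i|\ge c\rho^2n. \tag{D.6}$$

Write $y=y(m)=\psi+h$. Since $B(m)h=t^2\chi-B(m-\mathbf 1)\psi$, we have $\|h\|_\infty\le24\rho$. Also $Hh=Hy$ on $W$. Pairing the identity $Bh+B(m-\mathbf 1)y=t^2\chi$ with $\chi$ gives
$$t^2\ell=\chi^TBh+\chi^TB(m-\mathbf 1)y .$$
The vector $B\chi-H\chi/48$ is bounded and has $O(1)$ nonzero entries, so the first term is at most $S+O(\rho)$. In the second term, a link $i$ with both ends in $W$ contributes $\frac16(-1)^i(m_i-1)(h_i-h_{i-1})$. The two boundary links contribute $O(\rho)$. Therefore
$$t^2\ell\le S+\rho\sum_{i\in W}|h_i-h_{i-1}|+O(\rho). \tag{D.7}$$

We need an interpolation inequality. For each $\gamma>0$ there is an integer $L$ such that every real sequence $h$ satisfies
$$|h_0-h_{-1}|\le\gamma\max_{|j|\le L+2}|h_j|+L\sum_{|j|\le L}|(\partial^4h)_j|,$$
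where $\partial^4$ is the centered fourth difference. Otherwise, take a counterexample for each $L$, scaled so that the maximum is 1. A subsequence converges pointwise to a bounded sequence on $\mathbb Z$ with $\partial^4h=0$ and $|h_0-h_{-1}|\ge\gamma$. This is impossible, since a bounded polynomial is constant.

Take $\gamma=c_0^2/48$, apply the inequality at each $i\in W$, and sum. Only $O(1)$ of the fourth differences involved lie outside $W$, and each is $O(\rho)$. Hence
$$\rho\sum_{i\in W}|h_i-h_{i-1}|\le\tfrac12t^2\ell+O(S+\rho).$$
With (D.7), this gives $c_0^2\rho^2\ell\le O(S+\rho)$. Claim (D.6) follows when $\rho n\ge C$.

**Step 3: part 2.** Fix any $m_*$ in the box and put $x=B^{-1}Hy(m_*)$. By (D.2) and the bound on $h$, we have $\|x\|_\infty=O(\rho)$. The matrix $B$ is tridiagonal and nonnegative, with column sums at most 1. So (D.6) gives
$$\sum_{i\in W}|x_i|\ge S-O(\rho)\ge c\rho^2n .$$
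Moreover, $x^TB\psi=y(m_*)^TH\psi=O(n^{-3})$. By (D.4), some $m$ in the box satisfies
$$v(m_*)\cdot v(m)=x^TBy(m)\le O(n^{-3})-c\rho^4n .$$
This is negative, uniformly in $m_*$, when $\rho n\ge C$.

**Step 4: part 3.** Since $S\le\|D^Tv(m)\|_1\le4\sqrt n\,|v(m)|$, (D.6) gives
$$E_{\rm known}=O(\rho^{-2}n^{-1/2}).$$
Let $u$ be robustly safe. Apply (D.4) with $x=B^{-1}D^Tu$, for which $\|x\|_\infty\le48|u|$. For some $m$ in the box,
$$1\le u\cdot v(m)\le u\cdot D\psi+O(n^{-3})|u|\le O(n^{-3/2})|u| .$$
Thus $E_{\rm rob}\ge cn^{3/2}$, and $E_{\rm rob}/E_{\rm known}\ge c\rho^2n^2$. ∎

## Appendix E. THE SEVEN-LINK EXAMPLE

In the notation of Appendix D.2, let
$$h=(5,14,26,40,55,70,85),\qquad\sigma=(1,-1,-1,1,-1,-1,1).$$
Then $Dh=(5,4,3,2,1,0,0)$ and $6B(\sigma)h=(-14,-87,26,-29,-330,30,240)$. Solving the tridiagonal system $Bz=B(\sigma)h$ gives, to one decimal place,
$$Dz=(2.7,\,-30.3,\,62.3,\,-33.0,\,-98.3,\,180.2,\,38.5),$$
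so $|Dz|^2>49000$.

For $\rho=0.034$, take the positive load $w=Bh-\rho^2B(\sigma)z$. Direct multiplication shows that $y(\mathbf 1\pm\rho\sigma)=h\mp\rho z$. Therefore
$$v(\mathbf 1+\rho\sigma)\cdot v(\mathbf 1-\rho\sigma)=55-\rho^2|Dz|^2<0,$$
and (2) fails at the states constructed from $w$ in Appendix D.2.
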